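# Nonlinear Markov chain Monte Carlo with a death process: an additive conductance bound under local drift conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\pi$ be a probability measure known up to normalization, and let $K$ be a $\pi$-reversible Markov kernel. We construct a self-interacting sampler whose stored points move according to $K$, reproduce locally, and die at a rate governed by the un-normalized target. It leaves the Poisson process of intensity $N\pi$ exactly invariant. We assume that $K$ has a geometric drift towards a set which may have many separated pieces, and that births on this set succeed with probability bounded below and have a bounded density with respect to $\pi$. Let $\Phi>0$ be the conductance of the moves and births together. If $N$ is at least of order $\log^2(N/\Phi)$, then from any starting point the whole population converges in total variation on the time scale $1+1/(N\Phi)$. As a consequence, $n$ nearly independent draws from $\pi$ cost $n+1/\Phi$ steps on average, in place of the $n/\Phi$ needed to restart or thin $K$. These bounds omit logarithms and a polynomial in the drift and birth constants. For small $\Phi$, the term $1/(N\Phi)$ is shown to be necessary. The proof rests on an exact representation of the population as a Cox process.

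## 1. Introduction

A basic task of computational statistics is to approximate

$$\pi(f)=\int_E f(x)\,\pi(dx)$$

by an average over simulated points, when the density of $\pi$ is known only up to a constant. Ideally these points are independent draws from $\pi$. Markov chain Monte Carlo (MCMC) substitutes the path of a $\pi$-invariant kernel $K$.

This substitution is expensive for a multimodal target. A chain with a bottleneck of conductance $\Phi$ needs at least of order $1/\Phi$ steps to forget which side of it it is on [13]. The price is paid again for every independent draw, long after all the modes have been visited.

Many algorithms try to profit from what has already been seen. The equi-energy sampler [12] and the nonlinear MCMC of Andrieu, Jasra, Doucet and Del Moral [1] resample the past of an auxiliary chain. Laws of large numbers and central limit theorems for them are given in [1, 6, 7], and finite-sample bounds in [20]. Atchadé [2] showed that the asymptotic variance contains an extra term, which is itself an asymptotic variance for the auxiliary chain. A bottleneck of that chain therefore affects the entire run. Sequential Monte Carlo can avoid bottlenecks if a suitable sequence of intermediate targets is available [8, 18]. A chain can also ignore them if it is started from data drawn from $\pi$ [11].

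In this paper we give a sampler that, under local stability conditions, starts from one arbitrary point and pays for the bottlenecks only once.

### 1.1. Nonlinear kernels via a stored population

The starting point of [1] is the nonlinear kernel

$$K_\mu(x,dy)=(1-\beta)K(x,dy)+\beta\,\mu K(dy),\qquad \beta\in(0,1). \tag{1.1}$$

The ideal kernel $K_\pi$ regenerates from $\pi$ and has no bottleneck. The obvious approximation takes $\mu$ to be the empirical measure of the chain's own past, and is reported in [1] to work badly. That measure remembers where the modes are, but it also perpetuates the errors in their weights. The last section of [1] suggests controlling the stored measure by a death process whose rate depends on the un-normalized target.

We construct such a process. It maintains about $N$ stored points and makes about $2N$ steps per unit of time. In equilibrium, given their number, the points are exactly independent with law $\pi$.

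Our assumptions are a Foster–Lyapunov drift towards a set $C$, and a birth kernel on $C$ with success probability bounded below and bounded density. Suppressing logarithms and polynomial factors in the constants of these assumptions, we prove the following.

- If $N\gtrsim\log^2(N/\Phi)$, the population reaches equilibrium from any single point in time $1+1/(N\Phi)$ (Theorem 6.1).
- To any prescribed total variation accuracy, $n$ independent draws from $\pi$ cost $n+1/\Phi$ expected steps (Theorem 6.2). So do $n$ transitions of the ideal kernel $K_\pi$.
- For small $\Phi$, equilibrium cannot be reached from every such starting point in less time than a constant multiple of $1/(N\Phi)$ (Theorem 6.3).

No decomposition of $\pi$ into modes is assumed. The suppressed constants need not depend on the barriers between modes. They can depend badly on the dimension, as discussed in Section 4.2.

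### 1.2. Related work and structure of the paper

The closest sampling methods are birth–death Langevin dynamics [15, 16] and the teleporting walkers of Lindsey, Weare and Zhang [14]. The latter also preserve the target exactly with finitely many particles. The barrier-independent rates in these papers concern the infinite-particle limit. They are either asymptotic or require an initial density that already covers the target. We treat a finite population started from one point, so that the discovery of the modes is part of the problem.

Our mechanism and its duality have precedents in other fields. Reversible spatial birth and death processes go back to Preston [21]. Resampling a non-empty region, conditionally on its remaining non-empty, is the rule of the coalescing and branching exclusion process of Schwartz [23]. Hartarsky, Martinelli and Toninelli [9] bound its relaxation time on finite graphs through effective resistances. That process is a thinning of the biased voter model in the sense of [24], and Athreya and Swart [3] prove analogous Poissonization and duality formulae for branching–coalescing walks. Our marking step is borrowed from the dual of the spatial $\Lambda$-Fleming–Viot process with selection [5]. The use of a growing dual to bound mixing follows [4, 19].

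What we add is a version that can be simulated from an un-normalized density on a general space, and a conductance bound for its convergence.

Section 2 fixes notation and Section 3 defines the algorithm. The assumptions are in Section 4 and the exact identities in Section 5. Section 6 states the main results and outlines the argument. Section 7 gives examples and Section 8 lists open questions. All proofs are in the Appendices.

## 2. Notation and definitions

### 2.1. Measures and kernels

The space $(E,\mathcal E)$ is standard Borel and all functions are measurable. We write $\mu(f)=\int f\,d\mu$ and $Kf(x)=\int K(x,dy)f(y)$. The measure with density $f$ with respect to $\mu$ is $f\mu$. Total variation distance is $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$.

### 2.2. Populations

A *population* $\xi$ is a finite sum of Dirac masses, and $|\xi|$ is its number of points. Sums and products over $x\in\xi$ count multiplicities. We write $\xi\le\xi'$ if $\xi$ is a sub-population of $\xi'$. For $a:E\to[0,1]$, put

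$$H(\xi,a)=\prod_{x\in\xi}(1-a(x))\le e^{-\xi(a)}.$$

The law of the Poisson process with finite intensity $\nu$ is $\mathrm{Poi}(\nu)$. If $\chi\sim\mathrm{Poi}(\nu)$ and $0\le f\le1$, then

$$\mathbb E H(\chi,f)=e^{-\nu(f)},\qquad \mathbb E e^{\chi(f)}\le e^{2\nu(f)},\qquad \|\mathrm{Poi}(f\nu)-\mathrm{Poi}(\nu)\|\le\nu(1-f). \tag{2.1}$$

### 2.3. Miscellaneous

Minimum is denoted by $\wedge$. The letter $M$ denotes a *universal* constant, whose value may change between occurrences.

## 3. Nonlinear MCMC with a death process

### 3.1. Birth kernels

Throughout, $K$ is a $\pi$-reversible Markov kernel. A *birth kernel* has the form

$$B(x,dy)=k(x,y)\pi(dy),\qquad c(x):=B(x,E)\le1,$$

where $k\ge0$ is symmetric and bounded. A draw from $B(x,\cdot)$ fails with probability $1-c(x)$.

For the main example, let $\pi$ have density $\gamma/Z$, let $q$ be a proposal density, and let $C\in\mathcal E$. Take

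$$k(x,y)=Z\left(\frac{q(x,y)}{\gamma(y)}\wedge\frac{q(y,x)}{\gamma(x)}\right)1_C(x)1_C(y). \tag{3.1}$$

A draw is then a Metropolis–Hastings proposal. It fails if it is rejected or if either endpoint is outside $C$.

Fix $N\ge\sup k$, and set $\lambda=N\pi$ and $u_z(x)=k(z,x)/N\in[0,1]$. Then

$$u_z\lambda=B(z,\cdot),\qquad \lambda(dz)\,u_z(x)=B(x,dz). \tag{3.2}$$

In (3.1) the user chooses the ratio $N/Z$, so that $u_z$ is computed from $\gamma$ and $q$ alone.

### 3.2. The population process

The continuous-time process $(\xi_t)$ has two kinds of transition.

- *Mutation.* Each point jumps according to $K$ at rate one.
- *Death and birth.* Events with centre $z$ occur at rate $\lambda(dz)$. At such an event, each point $x$ is marked independently with probability $u_z(x)$, and an independent brood $\zeta\sim\mathrm{Poi}(B(z,\cdot))$ is drawn. If some point is marked and $\zeta\ne\emptyset$, the marked points are replaced by $\zeta$. Otherwise nothing changes.

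A non-empty population stays non-empty, and the empty population stays empty. There is no explosion, because events have total rate $N$. We write $\mathbb P_\xi$ for the law started from $\xi$, and $\mathbb P_x$ when $\xi=\delta_x$.

### 3.3. Some comments

In (3.1), the marking probability of $x$ is at most inversely proportional to $\gamma(x)$. Where the stored points are sparse relative to $\lambda$, a replacement usually removes one point and adds at least one. Where they are crowded, it removes several. Each mode therefore regulates its own weight, even if no point travels between modes.

### 3.4. Algorithm

The centres need not be drawn from $\pi$, since an event matters only if it marks a point.

0. (Initialization.) Set $t=0$ and choose a non-empty population $\xi$.
1. (Selection.) Increase $t$ by an exponential variable of rate $2|\xi|$, and choose $x\in\xi$ uniformly. Go to 2 or 3 with equal probabilities.
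2. (Mutation.) Replace $x$ by a draw from $K(x,\cdot)$. Return to 1.
3. (Death and birth.) Draw $z$ from $B(x,\cdot)$, and return to 1 if the draw fails. Mark $x$, and mark each other point $x'$ with probability $u_z(x')$. Let $I$ be the number of marks. Make a $\mathrm{Poisson}(1)$ number of draws from $B(z,\cdot)$, and let $\zeta$ consist of the successful ones. If $\zeta\neq\emptyset$, replace the marked points by $\zeta$ with probability $1/I$. Return to 1.

By (3.2), each member of a marked set generates that set at the rate prescribed in Section 3.2. The factor $1/I$ removes the multiple counting, so the algorithm simulates $(\xi_t)$ exactly.

We measure cost in *steps*, that is, passes through this loop. A step uses one draw from $K$, or at most two draws from $B$ on average. In (3.1), marking also requires a pass through the stored points, but no new evaluations of $\gamma$. We do not count that pass.

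## 4. Assumptions

### 4.1. Assumptions

**(A1) Drift.** There exist $V:E\to[1,\infty)$, $C\in\mathcal E$, $\rho\in(0,1]$ and $b\ge1$ such that

$$KV\le(1-\rho)V+b1_C,\qquad V\le b\ \text{ on } C.$$

**(A2) Births.** The function $k$ vanishes outside $C\times C$. There exist $p,\delta\in(0,1]$ such that $k\le1/p$ everywhere and $c\ge\delta$ on $C$.

**(A3) Conductance.** With $Q(A,A')=\frac12\pi\big(1_A(K+B^2)1_{A'}\big)$,

$$\Phi:=1\wedge\inf_{0<\pi(A)\le1/2}\frac{Q(A,A^c)}{\pi(A)}>0.$$

Under these assumptions we take $N\ge1/p$, and write

$$\Gamma=\frac{b}{\rho\,\delta^3}\ge1.$$

### 4.2. Discussion of the assumptions

In the usual Foster–Lyapunov theory, $C$ must be a small set for $K$. For a multimodal target the minorization constant then carries the barrier. Conditions (A1) and (A2) require no communication between different parts of $C$. One should think of $C$ as a union of neighbourhoods of the modes. The algorithm needs only to recognize whether a visited point belongs to $C$.

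The constant $\Gamma$ controls how long a point takes to descend into $C$ and reproduce. The constant $1/p$ is roughly the number of birth neighbourhoods needed to cover $C$. For random walk births on $\mathbb R^d$, $p$ and $\delta$ can be exponentially small in $d$. The method of [14] has the same limitation. Section 7.3 gives a setting in which the size of the state space does not enter.

The kernel $B^2$ appears in (A3) because an offspring is two draws away from its parent. The conductance of $K$ alone is at most $2\Phi$.

Finally, (A1) implies $\pi(V)\le b/\rho$. Indeed, $\pi(V\wedge r)\le\pi\big(((1-\rho)^jV+b/\rho)\wedge r\big)$, and we may let $j$ and then $r$ tend to infinity.

## 5. Exact properties of the population process

This section does not use (A1)–(A3). We define a *dual process* $(a_t)$ whose states are functions $a:E\to[0,1]$. Between events it follows the semigroup $K_s=e^{s(K-\mathrm{Id})}$. Events with centre $z$ occur at rate $\lambda(dz)$. At such an event, with $\alpha=Ba(z)$, the function $a$ becomes

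$$\begin{cases}a^+=a+u_z(1-a)&\text{with probability }1-e^{-\alpha},\\ a^-=(1-u_z)a&\text{with probability }e^{-\alpha}-e^{-c(z)},\\ a&\text{with probability }e^{-c(z)}.\end{cases} \tag{5.1}$$

We write $\mathbf P_a$ and $\mathbf E_a$ for its law and expectation, and put $Y_t=\lambda(a_t)\in[0,N]$.

**Proposition 5.1.** *For every $a:E\to[0,1]$ and $t\ge0$:*

1. *$\mathbb E_\xi H(\xi_t,a)=\mathbf E_aH(\xi,a_t)$ for every population $\xi$.*
2. *If $\xi_0\sim\mathrm{Poi}(a\lambda)$, then $\xi_t$ has law $\mathbf E_a[\mathrm{Poi}(a_t\lambda)]$.*
3. *$\mathbf E_a[e^{-Y_t}G(a_t)]=e^{-\lambda(a)}\,\mathbf E_{1-a}[G(1-a_t)]$ for bounded $G$. In particular, $e^{-Y_t}$ is a martingale.*

The state $a=1$ is absorbing, so $\mathrm{Poi}(\lambda)$ is invariant. Hence so is

$$\Pi=\mathrm{Poi}(\lambda)(\,\cdot\mid\xi\ne\emptyset).$$

Under $\Pi$, given $|\xi|$, the points are independent with law $\pi$.

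**Proposition 5.2.**

1. *Processes with different initial populations can be coupled so as to preserve the order $\le$.*
2. *Let $d_t(\xi)=\sum_{x\in\xi}\mathbb P_x(|\xi_t|=1)$. Then $\mathbb E_\xi|\xi_t|\le N+d_t(\xi)$. Moreover, the process started from $\xi$ can be coupled with a stationary process $\chi_t\sim\mathrm{Poi}(\lambda)$ so that $\mathbb P(\xi_t\not\le\chi_t)\le d_t(\xi)$.*

In particular, the expected number of steps up to time $t$ is at most

$$2(N+|\xi_0|)\,t. \tag{5.2}$$

## 6. Convergence

### 6.1. Main results

Put $\ell=1+\log(N/\Phi)$.

**Theorem 6.1.** *There is a universal constant $M$ with the following property. Assume (A1)–(A3) and*

$$N\ge M\,\Gamma^3p^{-2}\ell^2. \tag{6.1}$$

*Then, for every non-empty population $\xi$ and every $t\ge0$,*

$$\|\mathbb P_\xi(\xi_t\in\cdot)-\Pi\|\le3\,\xi(V)\,e^{-t/T},\qquad T=\frac{M\Gamma^2\ell}{p}\left(1+\frac{\ell}{N\Phi}\right).$$

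By (5.2), a time interval of length $T$ from a single starting point costs $M\Gamma^2p^{-1}\ell(N+\ell/\Phi)$ steps. The factor $1/p$ can be removed from the cost per draw by exploring with a small population and enlarging it afterwards.

**Theorem 6.2.** *Assume (A1)–(A3). Let $x\in E$, $n\ge1$ and $\varepsilon\in(0,1)$, and put*

$$L=1+\log\frac{n\,\Gamma\,V(x)}{p\,\Phi\,\varepsilon}.$$

*Run the algorithm from $\delta_x$ with $N=N_0$, continue with $N=N_1$, and sample $n$ of the final points without replacement (the output is arbitrary if there are fewer than $n$). The values $N_0,N_1$ and the two run lengths can be chosen so that the output is within $\varepsilon$ of $\pi^{\otimes n}$ in total variation, and the expected number of steps is at most*

$$M\left(\Gamma L\,n+\frac{\Gamma^2L^3}{p\,\Phi}+\frac{\Gamma^5L^4}{p^3}\right).$$

If these points are used, once each, as the regenerations in (1.1), the resulting path of length $n$ is within $\varepsilon$ of a path of the ideal chain $K_\pi$.

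The dependence on $N\Phi$ in Theorem 6.1 is of the right order. The next result is in the spirit of the conductance lower bounds of Schmidler and Woodard [22].

**Theorem 6.3.** *Assume (A1)–(A3), (6.1) and $\Phi<1/(8\Gamma)$. There is a point $x$ with $V(x)\le4b/\rho$ such that*

$$\|\mathbb P_x(\xi_t\in\cdot)-\Pi\|\ge\tfrac12\qquad\text{for all } t\le\frac1{16N\Phi}.$$

### 6.2. Strategy of the proof

After its first replacement, a single point has become a Poisson population conditioned to be non-empty. By Proposition 5.1, it is then enough to show that the dual mass $Y_t$, if it survives, approaches $N$. Since $e^{-Y_t}$ is a martingale, the mass falls by $y$ from a given value with probability at most $e^{-y}$. Progress is therefore almost never lost.

There are three phases. Local growth brings the mass to a level $m$ of order $pN/\Gamma$. The mass then climbs to within $m/4$ of $N$, and only this phase depends on the bottlenecks. Finally, local growth removes the remaining deficit.

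### 6.3. Growth from a single point

**Proposition 6.4.** *There is a universal $\kappa_0\in(0,1)$ with the following property. Assume (A1) and (A2), and put $\kappa=\kappa_0/\Gamma$ and $m=\kappa pN$. Then, for all $x\in E$ and $t\ge0$,*

$$\varphi_t(x):=\mathbb P_x(|\xi_t|\le m)\le N^6V(x)\,e^{-(\kappa t\wedge m)}.$$

From now on, set $t_0=12\ell/\kappa$ and $\tau=2t_0+1$. By enlarging the constant in (6.1), we may assume that each of

$$\frac N\Gamma,\qquad\frac m\ell,\qquad\frac{mp}{\tau},\qquad\frac{m^2}{N\tau\ell} \tag{6.2}$$

exceeds any prescribed universal constant. Then $\lambda(V)\le N^2$, and

$$\varphi_t\le\Phi N^{-6}V,\qquad\lambda(\varphi_t)\le\Phi N^{-4}\qquad(t\ge t_0). \tag{6.3}$$

**Proposition 6.5.** *Assume (A1) and (A2).*

1. *Assume also (A3) and (6.1). If $\lambda(1-a)\le m/4$ and $t\ge t_0$, then $\mathbf E_a\lambda(1-a_t)\le3N^{-4}$.*
2. *If $1/(\kappa p)\le N_0\le N$ and $\xi_0\sim\mathrm{Poi}(N_0\pi)$, then the law of $\xi_t$ is within $2N^8e^{-\kappa(t\wedge pN_0)}$ of $\mathrm{Poi}(\lambda)$.*

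### 6.4. Crossing the bottlenecks

The central estimate is a drift inequality for the function

$$F(y)=y+\frac1\Phi\log\frac{y+m}{N-y+m},\qquad0\le y\le N.$$

**Proposition 6.6.** *Assume (A1)–(A3) and (6.1). If $m/4\le\lambda(a)\le N-m/4$, then*

$$\mathbf E_aF(Y_\tau)\ge F(Y_0)+m/M.$$

The proof distinguishes two situations. If a single lineage leaves the region described by $a$ easily, then two siblings often end on opposite sides of it, and this forces the mass to grow. Otherwise the region retains nearly all its mass. We then apply (A3) to the set of points that are likely to found a colony outside the region. One crossing into that set gains mass of order $m$ with probability bounded below.

## 7. Examples

### 7.1. Verifying the assumptions

Let $\pi$ have a positive bounded density on $\mathbb R^d$, with supremum $\bar\pi$. Let $K$ be the random walk Metropolis kernel with symmetric increment density $q\le\bar q$, and let $B$ be given by (3.1).

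**Proposition 7.1.** *Suppose that, for some $\theta\in(0,1]$:*

1. *for $x\in C$, we have $\pi(x)\ge\theta\bar\pi$ and $\int_Cq(y-x)\,dy\ge\theta$;*
2. *for $x\notin C$, a proposal $y$ from $x$ satisfies $\pi(y)\ge100\pi(x)$ with probability at least $2/5$.*

*Then (A1) and (A2) hold with*

$$V=(\bar\pi/\pi)^{1/2},\quad\rho=\tfrac15,\quad b=\theta^{-1/2},\quad\delta=\theta^2,\quad p=1\wedge(\theta\bar\pi/\bar q).$$

The drift function is the standard one [10]. The constants do not involve the distances between the pieces of $C$.

### 7.2. Toy example

**Proposition 7.2.** *If $\pi$ is a finite mixture of non-degenerate normal distributions and $q$ is a non-degenerate normal density, then (A1)–(A3) hold for a suitable $C$. The constants $\Gamma$ and $p$ can be chosen independently of the means of the components.*

Consider the two-component target of [1], with its second mean replaced by a parameter $D$:

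$$\pi=0.4\,\mathcal N(0,0.5)+0.6\,\mathcal N(D,1).$$

The cut at $D/2$ shows that $\Phi\to0$ as $D\to\infty$, while $\Gamma$ and $p$ stay fixed. Starting at the origin, Theorem 6.2 gives a cost $O(nL+L^3/\Phi+L^4)$, uniformly in $D$.

### 7.3. Countable state spaces

**Proposition 7.3.** *Let $E$ be countable and $\pi$ positive. Let $C$ be a finite set which the $K$-chain hits within an expected $T_C\ge1$ steps from every state. Take $k(x,x)=1/\pi(x)$ for $x\in C$, and $k=0$ otherwise. Then (A1) and (A2) hold with $V\le2$, $\Gamma=4T_C$ and $p=\min_C\pi$. Moreover, $\Phi$ is half the conductance of $K$.*

For instance, $C$ may be the set of local maxima of $\gamma$ on a graph. If $T_C$ and $1/p$ are polynomial in the dimension, then so are the factors multiplying $n$ and $1/\Phi$ in Theorem 6.2, apart from the powers of $L$. The cardinality of $E$ plays no role.

### 7.4. Using an auxiliary chain

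As in [1], one may have a kernel $P$, reversible for a flatter distribution $\eta$, whose conductance $\Phi_P$ is much larger than that of $K$. It can be included through simulated tempering [17]. On $E\times\{0,1\}$, take the target

$$w\,\pi\otimes\delta_0+(1-w)\,\eta\otimes\delta_1,\qquad w\in(0,1).$$

With probability $1/2$ a mutation applies $K$ or $P$, according to the level. Otherwise it attempts a Metropolis change of level. Births stay within a level.

**Proposition 7.4.** *Suppose that $\pi\le\bar g\eta$, and that both levels satisfy (A1) and (A2) with the same $V,C,\rho,b,\delta,p$. Put $w_*=w\wedge(1-w)$. Then the extended system satisfies (A1) and (A2) with constants $\rho/2,b,\delta,w_*p$, and its conductance is at least $w_*\Phi_P/(4\bar g)$.*

The points at level $0$ are draws from $\pi$. The bottleneck of the auxiliary chain therefore also enters the cost additively.

## 8. Summary

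We have given a death process for the stored points of a self-interacting sampler which preserves the target exactly. Under local drift and birth conditions, it changes the cost of $n$ independent draws from the product of $n$ and $1/\Phi$ to their sum, up to logarithms and local constants.

Three questions remain. First, the choices in Theorem 6.2 depend on $\Phi$, on the local constants and, through the ratio $N/Z$, on the order of magnitude of $Z$. We have not given an automatic tuning or stopping rule. Second, continuous problems of high dimension call for birth kernels that spread over a whole mode. The theorems apply to any such kernel satisfying (A2), provided that its draws and marks can be simulated. Third, our proof uses reversibility and a geometric drift, and we do not know how far either can be weakened.

## Appendix A: Exact properties

**Proof of Proposition 5.1.** Condition on the times and centres of the finitely many events in $[0,t]$. It suffices to check each identity for an interval without events and for a single event. The two sides of the first identity compose these operations in opposite orders. This is harmless, since the event process is invariant under time reversal.

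During an interval of length $s$ without events, the points move independently by $K_s$. Hence $\mathbb E_\xi H(\xi_s,a)=H(\xi,K_sa)$. By reversibility, $\mathrm{Poi}(a\lambda)$ becomes $\mathrm{Poi}((K_sa)\lambda)$. Also, $K_s$ preserves $\lambda(a)$ and commutes with $a\mapsto1-a$.

Now consider an event at $z$. Write $u=u_z$, $c=c(z)$, $\alpha=Ba(z)$ and $\alpha'=c-\alpha=B(1-a)(z)$.

(1) The expectation of $H(\cdot,a)$ over the unmarked points is $H(\xi,a^-)$. The contribution to it from the event that nothing is marked is $H(\xi,a^+)$. Also, $\mathbb E[H(\zeta,a);\zeta\ne\emptyset]=e^{-\alpha}-e^{-c}$. The expectation after the event is therefore

$$e^{-c}H(\xi,a)+(1-e^{-c})H(\xi,a^+)+(e^{-\alpha}-e^{-c})\big[H(\xi,a^-)-H(\xi,a^+)\big],$$

which agrees with (5.1).

(2) The marked and unmarked points are independent Poisson processes with intensities $ua\lambda$ and $(1-u)a\lambda$. After the event, the marked part has become a population with law

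$$e^{-c}\mathrm{Poi}(ua\lambda)+(1-e^{-\alpha})\big[\mathrm{Poi}(u\lambda)-e^{-c}\delta_\emptyset\big]+(1-e^{-c})e^{-\alpha}\delta_\emptyset.$$

This equals

$$e^{-c}\mathrm{Poi}(ua\lambda)+(1-e^{-\alpha})\mathrm{Poi}(u\lambda)+(e^{-\alpha}-e^{-c})\delta_\emptyset.$$

Adding the unmarked points gives the three alternatives of (5.1).

(3) The move to $a^+$ adds $\alpha'$ to the mass, and the move to $a^-$ subtracts $\alpha$. Weight each move by $e^{-\Delta}$, where $\Delta$ is the change of mass. Their probabilities become $(1-e^{-\alpha})e^{-\alpha'}=e^{-\alpha'}-e^{-c}$ and $1-e^{-\alpha'}$. These are the probabilities with which $1-a$ moves to $(1-a)^-=1-a^+$ and to $(1-a)^+=1-a^-$. ∎

**Proof of Proposition 5.2.** (1) Use the same events and broods in all the processes, and the same mutations and marks for shared points. If the smaller population has a marked point and the brood is non-empty, both populations receive it. If the smaller population has no marked point, the larger one loses no shared point. In both cases the order is preserved.

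(2) Couple $\xi_t$, $\chi_t$ and $\chi'_t$ in this way, with $\chi_0\sim\mathrm{Poi}(\lambda)$ and $\chi'_0=\chi_0+\xi$. Then $\xi_t\le\chi'_t$ and $\chi_t\le\chi'_t$. Apply Proposition 5.1 with the constant function $\theta\in(0,1)$:

$$\begin{aligned}\mathbb E(1-\theta)^{|\chi_t|}-\mathbb E(1-\theta)^{|\chi'_t|}&=\mathbf E_\theta\big[e^{-Y_t}(1-H(\xi,a_t))\big]\le\sum_{x\in\xi}\mathbf E_\theta\big[e^{-Y_t}a_t(x)\big]\\&=e^{-\theta N}\sum_{x\in\xi}\mathbf E_{1-\theta}[1-a_t(x)]=e^{-\theta N}\sum_{x\in\xi}\mathbb E_x\theta^{|\xi_t|}.\end{aligned}$$

Divide by $\theta$ and let $\theta\downarrow0$. This gives $\mathbb E(|\chi'_t|-|\chi_t|)\le d_t(\xi)$, and both assertions follow. ∎

We record a moment bound under (A1) and (A2). Let $\mathcal L$ be the generator of $(\xi_t)$. Broods lie in $C$ and have mean size at most one, so

$$\mathcal L[\xi(V)]\le-\rho\,\xi(V)+b|\xi|+bN.$$

By Proposition 5.2,

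$$\mathbb E_\xi\xi_t(V)\le e^{-\rho t}\xi(V)+2\Gamma N+b\int_0^te^{-\rho(t-s)}d_s(\xi)\,ds. \tag{A.1}$$

Here and below, generator inequalities for non-negative functions are integrated by stopping after finitely many jumps and applying Fatou's lemma.

## Appendix B: Proof of the main results

**Proof of Theorem 6.1.** We use Propositions 6.4–6.6, which are proved in Appendices C and D.

*Step 1: starting from one brood.* Let $z\in C$, $a=u_z$ and $s=1-e^{-c(z)}\ge\delta/2\ge1/N$. A process started from $\mathrm{Poi}(a\lambda)$ is non-empty with probability $s$. By monotonicity,

$$\mathbb P(1\le|\xi_{t_0}|\le m)\le\lambda(\varphi_{t_0})\le N^{-4}.$$

By (2.1), a Poisson population with mean size below $m/3$ has more than $m$ points with probability at most $e^{-m/3}$. Proposition 5.1(2) therefore gives

$$\mathbf P_a(Y_{t_0}\ge m/3)\ge s-N^{-4}-e^{-m/3}.$$

On this event, observe $Y$ at the times $t_0+j\tau$, $j\ge0$, until it lies outside $[m/4,N-m/4]$. The range of $F$ has length at most $N+2\ell/\Phi$. By Proposition 6.6 and optional stopping, the expected exit index is at most $M(N+2\ell/\Phi)/m$. Let $j_0$ be $100$ times this bound, rounded up. The exit occurs by index $j_0$ with probability at least $0.99$. By the martingale $e^{-Y_t}$, it occurs at the lower end with probability at most $e^{-m/12}$.

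Let $\mathcal G$ be the event that $Y_{t_0+j\tau}>N-m/4$ for some $j\le j_0$. By the above and (6.2), $\mathbf P_a(\mathcal G)\ge0.98s$. For $t\ge2t_0+j_0\tau$, the Markov property and Proposition 6.5(1) give

$$\mathbf E_a[\lambda(1-a_t);\mathcal G]\le3N^{-4}.$$

Let $\mu_t$ be the law of $\xi_t$ when $\xi_0$ is $\mathrm{Poi}(a\lambda)$ conditioned to be non-empty. For any set $\mathcal B$ of non-empty populations, (2.1) yields

$$s\mu_t(\mathcal B)=\mathbf E_a[\mathrm{Poi}(a_t\lambda)(\mathcal B)]\ge0.98\,s\,\mathrm{Poi}(\lambda)(\mathcal B)-3N^{-4}.$$

Hence $\|\mu_t-\mathrm{Poi}(\lambda)\|\le0.03$.

*Step 2: starting from one point.* Under $\mathbb P_x$, the first replacement occurs by time $t_0$, except with probability at most $\varphi_{t_0}(x)$. Given its time and centre, the new population has the initial law of Step 1. With $t_1=3t_0+j_0\tau$, we obtain

$$\|\mathbb P_x(\xi_{t_1}\in\cdot)-\mathrm{Poi}(\lambda)\|\le0.03+N^{-6}V(x).$$

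*Step 3: any population.* Split the integral in (A.1) at $t_0$. Use $d_s(\xi)\le\xi(V)$ before that time and (6.3) after it. This gives

$$\mathbb E_\xi\xi_t(V)\le\xi(V)/N+N^2\qquad(t\ge2t_0). \tag{B.1}$$

Apply Step 2 to one point of $\xi$. By monotonicity, we can construct $\chi\sim\mathrm{Poi}(\lambda)$ such that $\chi\le\xi_{t_1}$, except with probability at most $0.03+N^{-6}\xi(V)$. Let $\xi'=\xi_{t_1}$ when this inequality holds, and $\xi'=\chi$ otherwise.

Run the ordered pair $\chi\le\xi'$ for a further time $t_0$. The smaller process is stationary. By Proposition 5.2(2) and (6.3), the two differ at the end with probability at most $N^{-6}\mathbb E\xi'(V)$. Put $T_*=t_1+t_0$. Using (B.1) and $\|\Pi-\mathrm{Poi}(\lambda)\|=e^{-N}$, we find

$$\|\mathbb P_\xi(\xi_{T_*}\in\cdot)-\Pi\|\le0.04+2N^{-6}\xi(V).$$

*Step 4: iteration.* Let $W(\xi)=1+N^{-3}\xi(V)$, and let $\mathcal P$ be the transition kernel over time $T_*$. The last display and (B.1) show that

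$$|\mathcal P(\xi,\cdot)-\Pi|(W)\le0.08+4N^{-6}\xi(V)+N^{-3}\big(\xi(V)/N+3N^2\big)\le e^{-1}W(\xi).$$

Since $\mathcal P^j-\Pi=(\mathcal P-\Pi)^j$, we have $\|\mathcal P^j(\xi,\cdot)-\Pi\|\le\frac12e^{-j}W(\xi)\le e^{-j}\xi(V)$. Distance to $\Pi$ is non-increasing in time. Finally,

$$T_*=4t_0+j_0\tau\le\frac{M\ell}{\kappa^2p}\left(1+\frac\ell{N\Phi}\right),$$

and the theorem follows. ∎

**Proof of Theorem 6.2.** Take $N_0=M_1\Gamma^3p^{-2}L^2$. The corresponding value of $\ell$ is at most $(5+\log M_1)L$, so (6.1) holds if the universal constant $M_1$ is large enough. Run for time $3LT$. By Theorem 6.1, the population is then within $\varepsilon/4+e^{-N_0}\le\varepsilon/2$ of $\mathrm{Poi}(N_0\pi)$. By (5.2), the expected cost is at most

$$M\Gamma^2p^{-1}L^2(N_0+L/\Phi).$$

Next take $N_1=N_0+2n$, and run for time $t=\kappa^{-1}\log(8N_1^8/\varepsilon)$. This time is at most $M(1+\log M_1)\Gamma L$, and hence at most $pN_0$ for large $M_1$. By Proposition 6.5(2), the population is now within $3\varepsilon/4$ of $\mathrm{Poi}(N_1\pi)$. The expected cost of this stage is at most $2(N_1+N_0+1)t$.

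A Poisson variable of mean $N_1\ge2n$ is below $n$ with probability at most $e^{-N_1/8}\le\varepsilon/4$. Otherwise, $n$ points sampled without replacement from $\mathrm{Poi}(N_1\pi)$ have law $\pi^{\otimes n}$. Adding the two costs gives the result. ∎

**Proof of Theorem 6.3.** We first show that sets of small mass are not bottlenecks:

$$\pi(A)\le\delta^2p/2\quad\Longrightarrow\quad Q(A,A^c)\ge\frac{\pi(A)}{4\Gamma}. \tag{B.2}$$

Reversibility and the inequality $r+1/r\ge2$ give $\pi(1_AK1_A)\le\pi(1_AKV/V)$. Hence

$$\pi(1_AK1_{A^c})\ge\rho\pi(A)-b\pi(A\cap C).$$

On $C$ we have $B^21_{A^c}\ge\delta^2-\pi(A)/p\ge\delta^2/2$, so

$$\pi(1_AB^21_{A^c})\ge\tfrac12\delta^2\pi(A\cap C).$$

Multiplying the first bound by $\delta^2/(2b)\le1$ and adding the second proves (B.2).

Choose $A$ with $0<\pi(A)\le1/2$ and $Q(A,A^c)\le2\Phi\pi(A)\le\Phi$. By (B.2), $\pi(A)>\delta^2p/2$. By (6.1), $\Pi(\xi(A)>0)\ge3/4$.

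Start from $\mathrm{Poi}(1_{A^c}\lambda)$, coupled below a stationary process $\chi_s$. Until a point first enters $A$, the entrance rate is at most $\chi_s(1_{A^c}(K+B^2)1_A)$. This has mean at most $2N\Phi$. An entrance therefore occurs before time $1/(16N\Phi)$ with probability at most $1/8$.

The set $A^c\cap\{V\le4b/\rho\}$ has mass at least $1/4$. The initial population meets it with probability greater than $1/2$. By monotonicity, this set contains a point $x$ from which the entrance probability is at most $1/4$. The event $\{\xi(A)>0\}$ then gives the assertion. ∎

## Appendix C: Growth from a single point

**Proof of Proposition 6.4.** If $m<1$ there is nothing to prove. Otherwise $\Gamma\le\kappa_0N$ and $u_z\le1/(pN)\le\kappa$. We take $\kappa_0$ small enough for the estimates below.

Fix $\theta\in[0,1]$. For a population of size $n\ge1$, define

$$f(n)=\frac{e^{-\theta n}}n,\qquad g(n)=\frac{f(n)}n,\qquad\Psi(\xi)=f(n)+\omega g(n)\xi(V),\qquad\omega=\frac{4\kappa}\rho.$$

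Put $\sigma=\theta+1/n\le2$. We shall use

$$\omega b=4\kappa_0\delta^3\le1,\qquad g(n)\le\sigma\Psi,\qquad\Psi\le2g(n)\xi(V).$$

At an event, let $I$ be the number of marks and $J$ the size of the brood. They are independent, and $\mathbb EJ\le1$. A replacement changes the size to $n-I+J$ and increases $\xi(V)$ by at most $bJ$.

*Populations with $n\le8m$.* The mean number of marks at $z$ is $\mu_z=\xi(u_z)\le8\kappa$. By (3.2),

$$\delta\,\xi(C)\le\int\mu_z\,\lambda(dz)\le\xi(C).$$

We bound three contributions to $\mathcal L\Psi$.

By (A1), mutations contribute at most $-4\kappa g(n)\xi(V)+\omega b\,\sigma\Psi\,\xi(C)$.

A replacement with $I=1$ does not reduce the size. If also $J\ge2$, both $f$ and $g$ are multiplied by at most $(1+\sigma)^{-1}\le1-\sigma/3$. We have $\mu_z/2\le\mathbb P(I=1)\le\mu_z$, and $\mathbb P(J\ge2)\ge\delta^2/6$ for $z\in C$. These replacements therefore contribute at most

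$$(-\delta^3/36+\omega b)\,\sigma\Psi\,\xi(C).$$

A replacement with $I=i\ge2$ multiplies $f$ and $g$ by at most $r_i=g(n-i+1)/g(n)$. Since $n/(n-i+1)\le i$, we have $r_i\le i^2e^i$ and $\log r_i\le2i^2\sigma$. Using $r_i-1\le r_i\log r_i$, the mean increase of $\Psi$ is at most

$$(r_i-1)\Psi+r_i\omega bg(n)\le3i^4e^i\sigma\Psi.$$

Also $\mathbb P(I=i)\le\mu_z^i/i!\le8\kappa\mu_z/i!$. Summing over $i$, these replacements contribute at most $M\kappa\,\sigma\Psi\,\xi(C)$.

Since $\kappa\le\kappa_0\delta^3$, the terms containing $\xi(C)$ have a non-positive sum for small $\kappa_0$. Thus

$$\mathcal L\Psi\le-4\kappa g(n)\xi(V)\le-2\kappa\Psi.$$

*Populations with $n>8m$.* After an event, $\Psi$ is at most $2e^{-\theta(n-I)}(\xi(V)+bJ)$. Since $u_z\le1/2$,

$$\mathbb Ee^{-\theta(n-I)}=\prod_{x\in\xi}\big(1-(1-u_z(x))(1-e^{-\theta})\big)\le e^{-\theta n/4}\le e^{-2\theta m}.$$

Events therefore contribute at most $4Nb\,e^{-2\theta m}\xi(V)$. Mutations contribute at most $e^{-\theta n}$, and $\Psi\le2e^{-\theta n}\xi(V)$.

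In both cases, then,

$$\mathcal L\Psi\le-2\kappa\Psi+N^2e^{-2\theta m}\xi(V).$$

By (A.1), $\mathbb E_x\xi_s(V)\le N^2V(x)$ for all $s$. Since $1/\kappa\le N$, integration gives

$$\mathbb E_x\Psi(\xi_t)\le\tfrac12N^5V(x)\big(e^{-2\kappa t}+e^{-2\theta m}\big).$$

On $\{|\xi_t|\le m\}$ we have $\Psi\ge e^{-\theta m}/N$. Choose $\theta m=\kappa t\wedge m$ and apply Markov's inequality. ∎

**Proof of Proposition 6.5.** By Proposition 5.1(1),

$$\mathbf E_a\lambda(1-a_t)=\int\lambda(dy)\,\mathbb E_yH(\xi_t,a). \tag{C.1}$$

(1) Use the coupling of Proposition 5.2(2), started from $\delta_y$. Except with probability $2\varphi_t(y)$, we have $|\xi_t|>m$ and $\xi_t\le\chi_t$. In that case $H(\xi_t,a)\le e^{-m+\chi_t(1-a)}$, and by (2.1) this bound has mean at most $e^{-m/2}$. Hence (C.1) is at most $Ne^{-m/2}+2\lambda(\varphi_t)\le3N^{-4}$.

(2) Take $a=N_0/N$. By Proposition 5.1(2) and (2.1), the distance is at most (C.1). This is at most $\lambda(\varphi_t)+Ne^{-mN_0/N}$. Now use Proposition 6.4, $\lambda(V)\le N^2$, and $m\ge mN_0/N=\kappa pN_0$. ∎

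## Appendix D: Crossing the bottlenecks

Follow one point of the population. Whenever it is replaced, continue with the first member of the brood, listed in random order. This *lineage* $(X_t)$ is a Markov process with generator

$$\mathcal Af(x)=Kf(x)-f(x)+\int B(x,dz)\,\frac{1-e^{-c(z)}}{c(z)}\int B(z,dy)\,[f(y)-f(x)].$$

Its semigroup $R_t$ is self-adjoint on $L^2(\pi)$. In particular, $t\mapsto\lambda(aR_ta)$ is non-increasing. The jump rate is at most $2$, and $(1-e^{-c})/c\ge1/2$ for $0<c\le1$, so

$$R_1\ge\tfrac12e^{-2}(K+B^2). \tag{D.1}$$

Since $X_t$ belongs to $\xi_t$, Proposition 5.1(1) gives

$$\mathbf E_aa_t(y)=1-\mathbb E_yH(\xi_t,a)\ge R_ta(y). \tag{D.2}$$

**Lemma D.1.** *For $0<y\le2Nt$,*

$$\mathbf P_a\big(\lambda(aa_t)\le\lambda(aR_ta)-y\big)\le e^{-y^2/(4Nt)}.$$

*Proof.* By (D.2) and self-adjointness, $s\mapsto\lambda(a_sR_{t-s}a)$ is a submartingale on $[0,t]$. It is absolutely continuous between events. Its jumps have size at most one and occur at rate at most $N$. It is therefore the sum of its initial value, a non-decreasing process, and its compensated jump martingale $\mathcal M_s$. For $0\le\theta\le1$,

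$$\mathbf E_ae^{-\theta\mathcal M_t}\le\exp\{Nt(e^\theta-1-\theta)\}\le e^{Nt\theta^2}.$$

Take $\theta=y/(2Nt)$. ∎

Write $h=\lambda(aR_\tau(1-a))$ for the mass that single lineages carry out of $a$ in time $\tau$. Then

$$\lambda(aR_ta)\ge\lambda(a)-h\qquad(t\le\tau). \tag{D.3}$$

**Lemma D.2.** *Under (A1)–(A3) and (6.1), $\ \mathbf E_aY_\tau-Y_0\ge h-1-2\tau/p$.*

*Proof.* By (D.2) and the invariance of $\lambda$ under $R_\tau$,

$$\mathbf E_aY_\tau-Y_0=\int\lambda(dy)\,\mathbb E_y\big[1-H(\xi_\tau,a)-a(X_\tau)\big].$$

The expression in brackets is non-negative. If $X'_\tau$ is a second member of $\xi_\tau$, it is at least $(1-a(X_\tau))a(X'_\tau)$.

Let $\sigma$ be the first time at which there are at least two points, and let $z$ be the centre of that event. Condition on $\sigma\le t_0$, on $\sigma$ and $z$, and on the earlier history. The first two members of the brood are independent with law $B(z,\cdot)/c(z)$. Let $X$ and $X'$ be their lineages.

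The pair jumps at the rates of two independent lineages, except for events that mark both. At positions $x,x'$ these have rate

$$\int\lambda(dz)\,u_z(x)u_z(x')\le\frac1{pN}.$$

We can therefore couple the pair with two independent lineages so that, except with probability $2\tau/(pN)$, the pairs agree and $X,X'$ remain different members of the population up to time $\tau$.

Let $\Theta$ be the conditional mean of $a(X_\tau)$. The conditional mean of the bracket is then at least $\Theta(1-\Theta)-2\tau/(pN)$. Put $s=\tau-t_0$ and $\psi=R_sa\,(1-R_sa)$. Since $\Theta$ is also the conditional mean of $R_sa(X_{t_0})$, Jensen's inequality shows that $\Theta(1-\Theta)$ is at least the conditional mean of $\psi(X_{t_0})$.

We have $\mathbb P_y(\sigma>t_0)\le\varphi_{t_0}(y)$. Integrating over $y$ gives

$$\mathbf E_aY_\tau-Y_0\ge\lambda(\psi)-\lambda(\varphi_{t_0})-2\tau/p.$$

Finally, $\lambda(\psi)=\lambda(aR_{2s}(1-a))\ge h$, because $2s\ge\tau$. ∎

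**Proof of Proposition 6.6.** Suppose that $f''+f'\ge0$ on $[0,N]$. Then $f(y)$ is a convex function of $e^{-y}$, so $f(Y_t)$ is a submartingale. With $\Delta=Y_t-Y_0$, Proposition 5.1(3) gives

$$\mathbf E_af(Y_t)-f(Y_0)=\mathbf E_a\big[f(Y_t)-f(Y_0)+f'(Y_0)(e^{-\Delta}-1)\big], \tag{D.4}$$

and the integrand is non-negative by convexity. Since $m\ge1$, this applies to $y$, to $F(y)-y$ and to $F$. It is therefore enough to find some $t\le\tau$ by which the mean of $Y$, or of $F(Y)$, has increased by $m/M$.

If $h\ge m/100$, Lemma D.2 and (6.2) provide such an increase. Assume from now on that $h<m/100$. Put

$$v=\lambda(a)\wedge\lambda(1-a)\ge m/4,\qquad\bar a=\mathbf E_aa_{t_0},$$

$$S=\big\{y:\ \mathbb P_y(\xi_{t_0}(1-a)\ge m/2)\ge1/4\big\}.$$

For $y\notin S$, we have $\xi_{t_0}(a)>m/2$ with $\mathbb P_y$-probability at least $3/4-\varphi_{t_0}(y)$. On that event $H(\xi_{t_0},a)\le e^{-m/2}$. By (D.2),

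$$\bar a\ge\tfrac12-\varphi_{t_0}\quad\text{on }S^c. \tag{D.5}$$

*Step 1: the case $\lambda(S)\le v/2$.* By (D.5), $\lambda(\bar a(1-a))\ge v/4-1$. By (D.2) and (D.3), $\lambda(\bar aa)\ge\lambda(a)-h$. Thus

$$\mathbf E_aY_{t_0}-Y_0\ge m/16-m/100-1,$$

as required.

*Step 2: founding a colony.* Suppose that $\lambda(S)>v/2$, and start the population from $\mathrm{Poi}(a\lambda)$. We claim that, for $t=t_0$ or $t=\tau$,

$$\mathbb P\big(\xi_t(1-a)\ge m/2\big)\ge r:=\frac{1\wedge\Phi v}{M}. \tag{D.6}$$

If $\lambda(S^c)\le v/2$, then $\lambda(a1_S)\ge v/2\ge1$. The initial population meets $S$ with probability at least $1/2$. Monotonicity and the definition of $S$ give (D.6) with $t=t_0$.

Otherwise both $S$ and $S^c$ have $\lambda$-mass at least $v/2$, and (A3) gives

$$\Lambda:=NQ(S^c,S)\ge\Phi v/2.$$

At time $t_0$ delete all the points in $S$, and run for one more unit of time. Let $D$ be the number of points then in $S$. By Proposition 5.1(2), $D$ is a mixed Poisson variable with random mean $U_1$. Here $U_s=\lambda(\tilde a_s1_S)$, and $\tilde a$ is the dual process started from $a_{t_0}1_{S^c}$. By (D.2), (D.1), (D.5) and (6.3),

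$$\mathbb ED\ge\lambda(\bar a\,1_{S^c}R_11_S)\ge e^{-2}\big(\Lambda/2-\lambda(\varphi_{t_0})\big)\ge e^{-2}\Lambda/4.$$

For the second moment, note that $U_0=0$. Between events,

$$\dot U_s=\lambda(\tilde a_sK1_S)-U_s\le\lambda(1_{S^c}K1_S).$$

An upward jump at $z$ has size at most $B1_S(z)\le1$ and occurs at rate at most $B\tilde a_s(z)\lambda(dz)$. The mean rate of increase through jumps is thus at most

$$\lambda(\tilde a_sB^21_S)\le\lambda(1_{S^c}B^21_S)+U_s.$$

It follows that

$$\frac d{ds}\mathbb EU_s\le2\Lambda+\mathbb EU_s,\qquad\frac d{ds}\mathbb EU_s^2\le\mathbb E\big[(2U_s+1)(2\Lambda+U_s)\big].$$

By Gronwall's inequality, $\mathbb ED^2=\mathbb E(U_1+U_1^2)\le M(\Lambda+\Lambda^2)$. Hence

$$\mathbb P(D\ge1)\ge\frac{(\mathbb ED)^2}{\mathbb ED^2}\ge\frac{1\wedge\Lambda}M.$$

By monotonicity, the process without deletion meets $S$ at time $t_0+1$ with at least this probability. The definition of $S$ now gives (D.6) with $t=\tau$.

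*Step 3: the colony is a net gain.* By (2.1), a $\mathrm{Poi}(a_t\lambda)$ population with $\lambda(a_t(1-a))\le m/8$ satisfies the event in (D.6) with probability at most $e^{-m/4}$. Therefore

$$\mathbf P_a\big(\lambda(a_t(1-a))>m/8\big)\ge r-e^{-m/4}.$$

By Lemma D.1 and (D.3), we also have

$$\lambda(aa_t)\ge\lambda(a)-m/100-m/50,$$

except with probability $\exp\{-m^2/(10^4N\tau)\}$. Since $r\ge e^{-\ell}/M$, both error probabilities are at most $r/4$ by (6.2). Adding the two masses gives

$$\mathbf P_a(\Delta\ge m/12)\ge r/2.$$

On $[Y_0,Y_0+m/12]$ we have $F'\ge\frac{12}{13}F'(Y_0)$. So, on $\{\Delta\ge m/12\}$, the integrand of (D.4) for $f=F$ is at least $F'(Y_0)(m/13-1)$. Moreover,

$$F'(Y_0)\ge1+\frac1{\Phi(v+m)}\ge1+\frac1{5\Phi v}.$$

We conclude that

$$\mathbf E_aF(Y_t)-F(Y_0)\ge\frac r2\left(1+\frac1{5\Phi v}\right)\left(\frac m{13}-1\right)\ge\frac mM.\qquad∎$$

## Appendix E: Verifying the assumptions

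**Proof of Proposition 7.1.** Consider a proposal with ratio $r=\pi(y)/\pi(x)$. Its contribution to $KV(x)/V(x)$ is $r^{-1/2}$ if $r\ge1$, and $1-r+r^{1/2}\le5/4$ otherwise. Off $C$, this gives

$$KV/V\le\tfrac35\cdot\tfrac54+\tfrac25\cdot\tfrac1{10}<\tfrac45.$$

On $C$ we have $V\le\theta^{-1/2}$ and $KV\le5V/4$, which completes (A1). For (A2), $k\le\bar q/(\theta\bar\pi)$. A proposal from $C$ falls in $C$ with probability at least $\theta$, and is then accepted with probability at least $\theta$. ∎

**Proof of Proposition 7.2.** Suppose that there are $r$ components, and let $C$ be the union of the balls of radius $R$ around their means. At any $x\notin C$, some component supplies at least a fraction $1/r$ of $\pi(x)$. Let its mean and covariance be $\mu$ and $\Sigma$. An increment $w$ changes its log-density by

$$-w^\top\Sigma^{-1}(x-\mu)-\tfrac12w^\top\Sigma^{-1}w.$$

The probability that this exceeds $\log(100r)$ tends to $1/2$, uniformly as $|x-\mu|\to\infty$. The second condition of Proposition 7.1 therefore holds for some $R$ independent of the means. For this $R$, the first condition holds with $\theta$ independent of the means. Also, $\bar\pi$ is bounded above and below independently of them.

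For (A3), sets of mass at most $\delta^2p/2$ are covered by (B.2). For the others, take a compact set carrying all but $\delta^2p/4$ of the mass. On it, the Metropolis transition density with respect to $\pi$ is bounded below. This gives a positive lower bound on $Q(A,A^c)$. ∎

**Proof of Proposition 7.3.** Let $t_C(x)$ be the mean hitting time of $C$, and put $V=1+t_C/T_C\in[1,2]$. Off $C$, $KV=V-1/T_C$. Hence (A1) holds with $\rho=1/(2T_C)$ and $b=2$. On $C$, $B(x,\cdot)=\delta_x$. Thus $\delta=1$, and $B^2$ carries no flow across any cut. ∎

**Proof of Proposition 7.4.** A change of level leaves $V$ unchanged, which gives (A1). The birth densities are divided by $w$ or $1-w$, which gives (A2).

Let $A$ have sections $A_0$ and $A_1$. Passing to the complement if necessary, assume that $\eta(A_1)\le1/2$. The mass of $A$ is at most $\bar g\eta(A_1)+\pi(A_0\triangle A_1)$. Moves by $P$ and changes of level give it an outward flow of at least

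$$\frac{w_*}2\Phi_P\,\eta(A_1)+\frac{w_*}{2\bar g}\,\pi(A_0\triangle A_1).$$

The ratio is at least $w_*\Phi_P/(2\bar g)$. The factor $1/2$ in the definition of $Q$ gives the stated bound. ∎
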